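# Game-Theoretic Optimal Portfolios without Fair Randomization

Claude

*Autonomous unpublished manuscript*

We solve the long-run game between two investors who watch each other's capital and can gamble only by choosing portfolios. The market has a known law and is assumed to offer bounded fair side bets of infinite total variance, as any i.i.d. market with a diversified log optimal portfolio does. For every bounded nondecreasing payoff $\phi(S_1/S_2)$, the value is independent of the market and is given by a second log optimal problem: it is the distribution function of the maximum likelihood fit to $d\phi$, on a logarithmic scale, among densities with 1-Lipschitz logarithm. If the investors cannot watch each other, the Bell–Cover value is recovered as the horizon grows.

(PORTFOLIO; GAME THEORY; LOG INVESTMENT; MAXIMUM LIKELIHOOD)

## 1. Introduction

Consider a market $\mathbf X_1,\mathbf X_2,\ldots$ of nonzero vectors in $\mathbf R_+^m$, with known joint law and arbitrary dependence. A portfolio is a probability vector $\mathbf b$, and it multiplies capital by $\mathbf b\cdot\mathbf X_n$ in period $n$. Let $\mathcal F_n$ be the history of the market. The conditionally log optimal portfolio $\mathbf b_n^*$ is $\mathcal F_{n-1}$-measurable, has positive return, and satisfies

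$$E\left[\frac{X_{ni}}{\mathbf b_n^*\cdot\mathbf X_n}\,\Big|\,\mathcal F_{n-1}\right]\le 1, \tag{1.1}$$

with equality when $b_{ni}^*>0$ (Algoet and Cover 1988). Put $S_n^*=\prod_{k\le n}\mathbf b_k^*\cdot\mathbf X_k$.

Two players start with capitals $u$ and $1$. Let $R_n=S_{1n}/S_{2n}$ be the ratio of their capitals at time $n$. Player 1 wants $\phi(R_n)$ large and player 2 wants it small. Here $\phi$ is bounded, nondecreasing and nonconstant, scaled so that its limits are $\phi(0)=0$ and $\phi(\infty)=1$. Any fixed payoff in $[0,1]$ may be assigned to $0/0$.

Bell and Cover (1988) showed that $\mathbf b^*$ is minimax at a fixed date when each player may also trade his capital for a *fair* random multiple $W$ of it, with $W\ge0$ and $EW\le1$. The value is then the value $v_\phi(u)$ of the *primitive game* $E\phi(uW_1/W_2)$, played with independent fair variables. This solution has three limitations. It needs a casino outside the market. Each player must choose his gamble before he sees the outcome of the other's. And the primitive game is left unsolved for general $\phi$.

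We remove all three for long competitions. In each period the players choose portfolios simultaneously. They may toss private coins in doing so, but no money is gambled outside the market. In the *open game* each sees all past play. In the *closed game* each sees only the market.

**DEFINITION.** A *side bet* is a sequence of $\mathcal F_{n-1}$-measurable portfolios $\mathbf c_n$ such that

$$Y_n=\frac{\mathbf c_n\cdot\mathbf X_n}{\mathbf b_n^*\cdot\mathbf X_n}-1\quad\text{satisfies}\quad |Y_n|\le1,\qquad E[Y_n\mid\mathcal F_{n-1}]=0 .$$

Write $\sigma_n^2=E[Y_n^2\mid\mathcal F_{n-1}]$. The market is *active* if $\sum\sigma_n^2=\infty$ a.s. for some side bet.

By (1.1), $\mathbf c_n=(1-b_{ni}^*)\mathbf b_n^*+b_{ni}^*\mathbf e_i$ is always a side bet. Its $Y_n$ is the amount by which the weight of stock $i$ in the log optimal portfolio drifts during the period. In particular, an i.i.d. market is active whenever $\mathbf b^*$ is diversified, meaning that it holds two stocks that are not a.s. equal.

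Our main result is a formula. Let $\mu$ be the probability measure with distribution function $\Phi(x)=\phi(e^x)$, apart from values at jumps. Let $\mathbf K$ be the set of probability densities on the line with

$$q(x)\le e^{|x-y|}q(y)\quad\text{for all }x,y. \tag{1.2}$$

This is a convex family. Let $\rho$ be its log optimal member under $\mu$, the density that maximizes $\int\ln q\,d\mu$ when this maximum is finite. *In every active market, the long-run value of the open game is*

$$\int_{-\infty}^{\ln u}\rho(x)\,dx. \tag{1.3}$$

Thus the expected logarithm is used twice. Applied to the market, it tells the investor what to hold. Applied to the payoff, it tells him when to gamble and what the game is worth.

§2 constructs $\rho$. §3 proves (1.3) with explicit $\varepsilon$-optimal strategies, which also grow at the optimal rate. §4 shows that long closed games in active markets have limiting value $v_\phi(u)$. It also shows that, with equal capitals and the aim of finishing ahead, nearly optimal play forces $S_n/S_n^*$ to be nearly uniform on $[0,2]$. §5 shows that activity is necessary for both value formulas in i.i.d. markets with bounded relative returns. §6 shows that the two values can differ.

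Fair randomization was introduced by Bell and Cover (1980) and is retained in the continuous-time version of Garivaltis (2019). Ramdas (2026) gives examples in which its guarantee fails once the outcome is seen. Browne (2000) studies ratio games between investors with different stocks, and Anderson and Cabral (2007) study rivals who choose the variance of their lead.

The closest general theory is that of splitting and gambling games (Laraki 2001, Oliu-Barton 2018, Laraki and Renault 2020). There the players gamble independently, and the limit value is characterized implicitly by the equations of Mertens and Zamir (1971). Condition (2.2) below is the form those equations take for ratio payoffs, and the principle of gambling only where the value exceeds the current payoff comes from that work. We add the solution of the equations by maximum likelihood, and strategies that work when both players bet on the same outcomes. The one-player analogue of the formula is Grenander's (1956) identification of a concave majorant with a maximum likelihood estimate. In §4 we use Skorokhod embedding, as Seel and Strack (2013) and Feng and Hobson (2016) do for contestants with independent sources of risk.

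## 2. The Log Optimal Density of a Payoff Function

No market appears in this section. We use Theorem 2 of Bell and Cover (1988): in a convex family, $E\ln(S/S^*)\le0$ for all $S$ if and only if $E(S/S^*)\le1$ for all $S$.

**THEOREM 1.** *There is exactly one $\rho\in\mathbf K$ such that*

$$\int (q/\rho)\,d\mu\le1\quad\text{for all }q\in\mathbf K. \tag{2.1}$$

*Its distribution function $V$ satisfies*

$$\rho'=\rho\ \text{ a.e. on }\{V>\Phi\},\qquad \rho'=-\rho\ \text{ a.e. on }\{V<\Phi\}. \tag{2.2}$$

**PROOF.** Let $\mathbf K_0$ consist of the functions $q\ge0$ that satisfy (1.2) and $\int q\le1$. By (1.2), $\int q\ge2q(x)$. So these functions are bounded by $\frac12$ and uniformly Lipschitz. By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathbf K_0$ is sequentially compact under pointwise convergence.

Put $q_0(x)=\frac12\int e^{-|x-z|}d\mu(z)$, a member of $\mathbf K$. On an interval $I=[k,k+1)$ we have $q\le e\int_Iq$ and $q_0\ge\mu(I)/(2e)$. Hence $\int(q/q_0)\,d\mu\le2e^2$ for all $q\in\mathbf K_0$. The positive parts of $\ln(q/q_0)$ are therefore uniformly integrable, and

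$$J(q)=\int\ln(q/q_0)\,d\mu$$

is bounded above and upper semicontinuous. Let $\rho$ maximize $J$. Every maximizer is nonzero, because $J(q_0)=0$, and has integral one, because it could otherwise be scaled up. Thus $\rho\in\mathbf K$ and $\int\ln(q/\rho)\,d\mu\le0$ on $\mathbf K$, which gives (2.1).

If $\tilde\rho$ also satisfies (2.1), then $\int(\tilde\rho/\rho+\rho/\tilde\rho)\,d\mu\le2$, so $\tilde\rho=\rho$ $\mu$-a.e. Then $\min(\rho,\tilde\rho)\in\mathbf K_0$ maximizes $J$ and has integral one. Hence $\tilde\rho=\rho$ everywhere.

For (2.2), let $\ell=\rho'/\rho$, so that $|\ell|\le1$ a.e. Fix $L>0$ and define

$$\psi(x)=\int_{-\infty}^x\big(\operatorname{sign}(V-\Phi)-\ell\big)\mathbf 1_{[-L,L]}\,dz .$$

For $0\le s\le1$, the function $\ln\rho+s\psi$ is 1-Lipschitz. Comparing $\rho$ with the normalization of $\rho e^{s\psi}$ gives $s\int\psi\,d\mu\le\ln\int\rho e^{s\psi}dx$. Divide by $s$, let $s\downarrow0$, and apply Fubini's theorem:

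$$0\ge\int\psi\,d\mu-\int\psi\rho\,dx=\int\psi'\,(V-\Phi)\,dx=\int_{-L}^L\big(|V-\Phi|-\ell\,(V-\Phi)\big)\,dx .$$

The last integrand is nonnegative, so it vanishes a.e. This is (2.2). ∎

**REMARK.** If $\mu$ has masses $\mu_j$ at $x_1,\ldots,x_k$, then

$$\rho(x)=\max_j r_je^{-|x-x_j|},\qquad r_j=\rho(x_j). \tag{2.3}$$

Indeed, the right side lies in $\mathbf K_0$, is at most $\rho$, and has the same $J$. The $r_j$ can be found by maximizing the concave function $\sum\mu_j\ln r_j-\int\max_jr_je^{-|x-x_j|}dx$.

**LEMMA 1.** *For all $x,y$ and all $t>0$,*

$$\rho(x)\le\tfrac12,\qquad|\rho(x)-\rho(y)|\le|V(x)-V(y)|, \tag{2.4}$$

$$(1-1/t)\rho(x)\le V(x+\ln t)-V(x)\le(t-1)\rho(x), \tag{2.5}$$

$$|V(x)-\Phi(x)|\le\rho(x). \tag{2.6}$$

**REMARK.** Inequality (2.5) is the condition in Theorem 1 of Bell and Cover (1988) under which neither player wishes to gamble, imposed here at every capital ratio. In particular $V(\ln u)$ is concave in $u$.

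**PROOF.** The bound $\rho\le\frac12$ was shown above. The rest of (2.4) follows from $|\rho'|\le\rho$, and (2.5) follows by integrating (1.2).

For (2.6), suppose $V(x)>\Phi(x)$. Let $a=\sup\{z<x:V(z)\le\Phi(z)\}$, possibly $-\infty$. Then $V(a)\le\Phi(x)$, and $\rho'=\rho$ a.e. on $(a,x)$. Thus $V(x)-\Phi(x)\le V(x)-V(a)\le\rho(x)$. The other case is symmetric. ∎

There is also a maximum entropy description of $\rho$.

**COROLLARY 1.** *If $\mu$ has a finite mean, then $\rho$ is the unique maximizer of*

$$-\int q\ln q\,dx-\int|Q-\Phi|\,dx$$

*over all densities $q$ with finite mean, where $Q$ is the distribution function of $q$.*

**PROOF.** By (2.6), $\rho$ has a finite mean. Gibbs' inequality and integration by parts give

$$-\int q\ln q\le-\int q\ln\rho=-\int\ln\rho\,d\mu+\int\ell\,(Q-\Phi)\le-\int\ln\rho\,d\mu+\int|Q-\Phi| .$$

The first inequality is strict unless $q=\rho$ a.e. For $q=\rho$, the second is an equality by (2.2). ∎

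## 3. The Open $\phi$-Game

By (2.2), $V(\ln u)$ is affine in $u$ on any interval where it exceeds $\phi(u)$. There a small fair gamble would cost player 1 nothing if his opponent stood still. But the opponent can bet on the same outcome, with stakes of any size. Player 1 protects himself by betting rarely and unpredictably, a device familiar from the Big Match of Blackwell and Ferguson (1968).

*The strategy.* Fix a side bet, a number $0<\eta\le\frac18$, and $\delta=\eta/8$. Put $y_n=\ln R_n-2\eta$. Let $I_n=1$ if $y_n$ is finite and $V>\Phi$ throughout $[y_n-\eta,y_n+\eta]$, and let $I_n=0$ otherwise. In period $n+1$, player 1 holds

$$(1-\delta)\mathbf b^*_{n+1}+\delta\mathbf c_{n+1}\quad\text{with probability}\quad p_n=\eta^2\rho(y_n)^2I_n, \tag{3.1}$$

and holds $\mathbf b^*_{n+1}$ otherwise. Player 2's strategy is the same rule for the ratio $1/R_n$ and the payoff $1-\phi(1/t)$.

**THEOREM 2.** *Let the market be active, and use a side bet with $\sum\sigma_n^2=\infty$ a.s.*

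*(a) The open game has long-run value $V(\ln u)$. Against every opponent, player 1's strategy gives*

$$E\liminf_n\phi(R_n)\ge V(\ln u)-6\eta,$$

*and player 2's strategy gives $E\limsup_n\phi(R_n)\le V(\ln u)+6\eta$.*

*(b) Against every opponent, a player using this strategy has capital $S_n$ with $n^{-1}\ln(S_n/S_n^*)\to0$ a.s.*

*(c) Suppose that $\sigma_n^2\ge\sigma^2>0$ a.s. for all $n$, and that the payoff is $\sum w_nE\phi(R_n)$, where $0\le w_n\le w$ and $\sum w_n=1$. Then each player can guarantee $V(\ln u)$ to within $10(w/\sigma^2)^{1/8}$.*

**REMARK.** Part (c) covers time averages, discounting, and evaluation at an independent random date not disclosed to the players. Its bound is uniform in $\phi$, $u$ and the number of stocks. We do not claim that the exponent is sharp.

**LEMMA 2.** *Let $M_n\in[0,1]$ be adapted, with $M_0$ constant. Suppose each increment $\Delta=M_{n+1}-M_n$ satisfies $E_n\Delta\ge-\kappa E_n\Delta^2$, where $E_n$ is conditional expectation at time $n$ and $0\le\kappa\le\frac14$. Then $M_n$ converges a.s.,*

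$$\sum E(M_{n+1}-M_n)^2\le2,\qquad\text{and}\qquad EM_n\ge M_0-2\kappa .$$

**PROOF.** We have $E_nM_{n+1}^2-M_n^2=2M_nE_n\Delta+E_n\Delta^2\ge\frac12E_n\Delta^2$. So $M_n^2$ is a bounded submartingale, and summation gives the first bound. Summing the hypothesis then gives the second. ∎

**PROOF OF THEOREM 2.** The payoff $1-\phi(1/t)$ has log optimal density $\rho(-x)$, so it suffices to treat player 1. His capital stays positive. Set $V(\infty)=1$, $\rho(\infty)=0$, and $M_n=V(y_n)$. Let $E_n$ condition on the market and player 1's coins through period $n$, and on all of player 2's coins.

*One period.* If $y_n=\infty$, then $M_n$ no longer moves. Otherwise write $y,p,Y$ for $y_n,p_n,Y_{n+1}$. Let $B$ be player 2's return in period $n+1$ divided by the log optimal return. By (1.1), $E_nB\le1$. Put

$$\bar y=y-\ln B,\qquad D=V(\bar y)-V(y),$$

$$H=V(\bar y+\ln(1+\delta Y))-V(\bar y),\qquad G=\delta\rho(y)Y .$$

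Here $D$ is the effect of the opponent's move, $H$ is the effect of player 1's bet, and $G$ is a mean-zero approximation to $H$. The increment of $M_n$ is

$$\Delta=D+\xi H,$$

where $\xi$ is conditionally Bernoulli($p$) and independent of $(B,Y)$. By (2.5), $D\ge(1-B)\rho(y)$, so $E_nD\ge0$.

We claim that, when $I_n=1$,

$$|H-G|\le2\delta|Y|\,|D|. \tag{3.2}$$

With $z=\delta Y$, write

$$H-G=\big(H-z\rho(\bar y)\big)+z\big(\rho(\bar y)-\rho(y)\big).$$

The second term has absolute value at most $|zD|$, by (2.4). For the first term there are two cases.

If $|\bar y-y|\le\eta/2$, both $\bar y$ and $\bar y+\ln(1+z)$ lie in $[y-\eta,y+\eta]$. By (2.2), $\rho$ is proportional to $e^x$ there, and the term vanishes.

If $|\bar y-y|>\eta/2$, then (1.2) gives $|D|\ge(1-e^{-\eta/2})\rho(y)\ge\eta\rho(y)/3$. By (2.4), $\rho(\bar y)\le\rho(y)+|D|\le4|D|/\eta$. Now (2.5) gives

$$|H-z\rho(\bar y)|\le\frac{z^2}{1+z}\,\rho(\bar y)\le\frac{8z^2|D|}{\eta}\le|zD| .$$

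This proves (3.2).

The choice of $p$ makes $p\delta|Y|=\eta\sqrt p\,|G|$. Since $E_nD\ge0$ and $E_nG=0$, it follows that

$$E_n\Delta\ge-2\eta\,E_n\big(|D|\sqrt p\,|G|\big)\ge-\eta\,(E_nD^2+pE_nG^2). \tag{3.3}$$

Also, (3.2) gives $|G|\le|D+H|+2|D|$, and so $(D+H)^2\ge G^2/2-4D^2$. Since $p\le1/10$,

$$E_n\Delta^2=(1-p)E_nD^2+pE_n(D+H)^2\ge\tfrac12(E_nD^2+pE_nG^2). \tag{3.4}$$

When $I_n=0$ we have $p=0$, and both (3.3) and (3.4) are immediate.

Lemma 2 therefore applies with $\kappa=2\eta$. Note that $M_0\ge V(\ln u)-\eta$ and $pE_nG^2=p_n^2\sigma_{n+1}^2/64$. We conclude that $M_n$ has an a.s. limit $M_\infty$, and

$$EM_n\ge V(\ln u)-5\eta,\qquad E\sum_np_n^2\sigma_{n+1}^2\le256. \tag{3.5}$$

*Proof of (a).* If $I_n=0$ and $y_n$ is finite, some $x\in[y_n-\eta,y_n+\eta]$ has $V(x)\le\Phi(x)$. Hence

$$M_n\le\Phi(\ln R_n-\eta)+\eta/2\qquad\text{whenever }I_n=0, \tag{3.6}$$

the case $y_n=\infty$ being trivial.

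Since $V$ is strictly increasing, $\ln R_n$ converges a.s. in $[-\infty,\infty]$. If the limit is infinite, then $\phi(R_n)\to M_\infty$. If it is finite, $\rho(y_n)$ stays away from zero. Then (3.5) and $\sum\sigma_n^2=\infty$ force $I_n=0$ infinitely often. For all large $k$ and $n$ we have $\ln R_k>\ln R_n-\eta$, so (3.6) yields

$$\liminf_k\phi(R_k)\ge M_\infty-\eta/2 .$$

Take expectations and use (3.5).

*Proof of (b).* Let $\xi_k$ indicate a bet in period $k$. Then

$$|\ln(S_{1n}/(uS_n^*))|\le2\delta\sum_{k\le n}\xi_k|Y_k| .$$

The conditional means of the summands total at most

$$\sum_{k\le n}p_{k-1}\sigma_k\le\Big(n\sum_kp_{k-1}^2\sigma_k^2\Big)^{1/2},$$

which is $o(n)$ a.s. by (3.5). What remains is a martingale with bounded increments, and it too is $o(n)$ a.s.

*Proof of (c).* By (3.6) and (2.6),

$$\phi(R_n)\ge M_n-\eta/2-\rho(y_n)I_n .$$

By Jensen's inequality and (3.5),

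$$\sum w_nE[\rho(y_n)I_n]\le\Big(w\sum E[\rho(y_n)^4I_n]\Big)^{1/4}\le\frac4\eta\Big(\frac w{\sigma^2}\Big)^{1/4}.$$

Choose $\eta=(w/\sigma^2)^{1/8}$. The total loss is then at most $10\eta$. If this $\eta$ exceeds $\frac18$, there is nothing to prove. ∎

The proof uses only two facts about the opponent: $E_nB\le1$, and $(B,Y)$ is conditionally independent of the current coin. So the guarantees continue to hold if the opponent alone is given a fair casino in every period.

## 4. The Closed $\phi$-Game

Now the players see only the market, and the payoff is $E\phi(R_n)$ at a known date $n$.

**THEOREM 3.** *Let the market be active.*

*(a) For every $\varepsilon>0$, each player has a strategy that guarantees $v_\phi(u)$ to within $\varepsilon$ in all sufficiently long closed games.*

*(b) Let $u=1$ and let the payoff be $P(S_{1n}>S_{2n})+\frac12P(S_{1n}=S_{2n})$. For any sequence of strategies guaranteeing $\frac12-o(1)$ in the $n$-period games, $S_{1n}/S_n^*$ converges in law to the uniform distribution on $[0,2]$.*

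**REMARK.** By (b), competition forces $\ln S_{1n}-\ln S_n^*$ to be bounded in probability. The uniform gamble of Bell and Cover (1980) appears although no one offers it.

We first check that $v_\phi$ exists when $\phi$ is discontinuous.

**LEMMA 3.** *The primitive game has a value $v_\phi(u)$, which is concave and continuous in $u>0$.*

**PROOF.** Let $\underline v\le\bar v$ be the lower and upper values. As Bell and Cover observe, player 1 can begin with a fair gamble between two capitals. So $\underline v$ is concave, and hence continuous.

Fix $0<\lambda<1$ and put $\psi(t)=(1-\lambda)^{-1}\int_\lambda^1\phi(st)\,ds$. This function is continuous and nondecreasing, and $\phi(\lambda t)\le\psi(t)\le\phi(t)$. The fair laws on $[1-\lambda,\infty)$ form a weakly compact convex set. On it, $E\psi(uW_1/W_2)$ is affine and continuous in each law. By Sion's (1958) minimax theorem it has a saddle point, with value $v_0$ say.

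For any fair $W$, the variable $\lambda W+1-\lambda$ has its law in this set and is at least $\lambda W$. The saddle strategies therefore give

$$\bar v(\lambda^2u)\le v_0\le\underline v(u/\lambda).$$

Thus $\bar v(u)\le\underline v(u/\lambda^3)$ for all $u$. Let $\lambda\uparrow1$. ∎

The next lemma builds a fair gamble from side bets. The gamble must be nearly independent of the whole market path $\mathbb X$, since the opponent could otherwise infer its outcome.

**LEMMA 4.** *Let the market be active, let $W$ be fair and independent of $\mathbb X$, and let $0<\varepsilon<1$. There are a closed-game strategy with initial capital 1 and an integer $n_0$ such that $Z_n=S_n/S_n^*$ is positive and*

$$Ef(\mathbb X,Z_n)\ge Ef(\mathbb X,(1-\varepsilon)W)-\varepsilon \tag{4.1}$$

*for all $n\ge n_0$ and all measurable $[0,1]$-valued $f$ that are nondecreasing in the second argument.*

**PROOF.** Let $W'=(1-\varepsilon/2)W+c$, where $c>0$ makes $EW'=1$. Its law is a mixture of mean-one laws on at most two points. The player privately draws a component. If it is the point mass at 1, he always holds $\mathbf b^*$. Otherwise it sits on points $0<\alpha<1<\beta$ and gives mass $\pi=(1-\alpha)/(\beta-\alpha)$ to $\beta$.

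Fix $0<\delta\le\varepsilon/2$ and independent Bernoulli($p$) coins $\xi_k$. The player puts the fraction $\delta\xi_k$ in the side bet, and the rest in $\mathbf b^*$, until the time $\tau$ when $Z$ leaves $(\alpha,\beta)$. Afterwards he holds $\mathbf b^*$.

Condition on $(\alpha,\beta)$. Then $Z_n=\prod_{k\le n\wedge\tau}(1+\delta\xi_kY_k)$ is a martingale bounded by $2\beta$. Orthogonality of its increments gives

$$p\,\delta^2\alpha^2\,E\sum_{k\le\tau}Y_k^2\le4\beta^2. \tag{4.2}$$

By the conditional Borel–Cantelli lemma for bounded variables, $\sum Y_k^2=\infty$ a.s. Hence $\tau<\infty$ a.s. Let $T$ be the first $n$ with $\sum_{k\le n}Y_k^2\ge p^{-3/2}$. By (4.2), $P(\tau>T)\to0$ as $p\to0$.

Put $\Pi_n=\prod_{k\le n}(1+p\delta Y_k)$. Then $|\ln\Pi_n|\le p\,|\sum_{k\le n}Y_k|+p^2\sum_{k\le n}Y_k^2$. Doob's inequality gives

$$E\max_{n\le T}\Big(p\sum_{k\le n}Y_k\Big)^2\le4p^2(p^{-3/2}+1).$$

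So $\max_{n\le T}|\ln\Pi_n|\to0$ in probability as $p\to0$.

Given $\mathbb X$, the time $T$ is constant and $Z_{n\wedge\tau}/\Pi_{n\wedge\tau}$ is a martingale in the coins. Thus $E[Z_{T\wedge\tau}/\Pi_{T\wedge\tau}\mid\mathbb X]=1$. Since $Z$ is bounded, the preceding estimates show that $E[Z_\tau\mid\mathbb X]\to1$ in probability.

Let $\hat\pi=P(Z_\tau\ge\beta\mid\mathbb X)$. We have

$$E[Z_\tau\mid\mathbb X]\le\alpha+\hat\pi\big((1+\delta)\beta-\alpha\big),$$

and therefore

$$\lim_{\delta\to0}\limsup_{p\to0}E(\pi-\hat\pi)^+=0 .$$

The terms are bounded, so this remains true after averaging over $(\alpha,\beta)$. Choose $\delta$ and $p$ to make the average at most $\varepsilon/2$. Then choose $n_0$ with $P(\tau>n_0)\le\varepsilon/2$.

We always have $Z_\tau\ge(1-\delta)\alpha$. So, given $\mathbb X,\alpha,\beta$, the mean of $f(\mathbb X,Z_\tau)$ is at least

$$\pi f(\mathbb X,\beta)+(1-\pi)f(\mathbb X,(1-\delta)\alpha)-(\pi-\hat\pi)^+ .$$

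Averaging, and using $(1-\delta)W'\ge(1-\varepsilon)W$, gives (4.1). ∎

**PROOF OF THEOREM 3.** (a) Choose $W$ that guarantees $v_\phi((1-\varepsilon)u)-\varepsilon$ in the primitive game with capital $(1-\varepsilon)u$, and play as in Lemma 4. By (1.1), the opponent's $Z_n'=S_{2n}/S_n^*$ is fair. It is conditionally independent of $Z_n$ given $\mathbb X$. Apply (4.1) with $f(\mathbb X,z)=E[\phi(uz/Z_n')\mid\mathbb X]$. With $W$ independent of $Z_n'$, this gives

$$E\phi(R_n)\ge E\phi\big((1-\varepsilon)uW/Z_n'\big)-\varepsilon\ge v_\phi((1-\varepsilon)u)-2\varepsilon .$$

Now use the continuity of $v_\phi$. The argument for player 2 is symmetric.

(b) The variables $S_{1n}/S_n^*$ are fair, and hence tight. Let $Z$ be a subsequential limit in law, so that $EZ\le1$, and put $g(w)=P(Z<w)$. Let the opponent play as in Lemma 4, and take $f(\mathbb X,z)=P(S_{1n}/S_n^*<z\mid\mathbb X)$. He wins with probability at most $\frac12+o(1)$. The portmanteau theorem then gives $Eg((1-\varepsilon)W)\le\frac12+\varepsilon$. Hence $Eg(W)\le\frac12$ for every fair $W$.

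The least concave majorant of $g$ on $[0,\infty)$ is thus at most $\frac12$ at $w=1$. A supporting line gives $g(w)\le a+(\frac12-a)w$ for some $0\le a<\frac12$. Then

$$1\ge EZ=\int_0^\infty(1-g)\,dw\ge\frac{(1-a)^2}{1-2a}=1+\frac{a^2}{1-2a}.$$

So $a=0$, equality holds throughout, and $g(w)=\min(w/2,1)$. ∎

## 5. Markets That Cannot Replace the Casino

For i.i.d. markets with bounded relative returns, our hypothesis is exactly the right one.

**THEOREM 4.** *Let the market be i.i.d., and suppose the ratios $A_i=X_i/(\mathbf b^*\cdot\mathbf X)$ are bounded. The following are equivalent.*

1. *Some stock has $EA_i=1$ and $P(A_i\ne1)>0$.*
2. *The market is active.*
3. *For all $\phi$ and $u$, the open game has long-run value $V(\ln u)$.*
4. *For all $\phi$ and $u$, the upper and lower values of the closed games tend to $v_\phi(u)$.*

**PROOF.** Under (1), $(1-\gamma)\mathbf b^*+\gamma\mathbf e_i$ is a side bet with constant positive variance for small $\gamma>0$. So (1) implies (2), which implies (3) and (4) by Theorems 2 and 3.

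Suppose (1) fails. Then there is $c>0$ such that each stock has either $A_i=1$ a.s. or $EA_i\le1-c$. Let $A=\sum b_iA_i$ for a portfolio that puts total weight $s$ on stocks of the second kind. Then $1-EA\ge cs$ and $E(A-1)^+\le s$. With $\theta=\sqrt{1+c}$, it follows that

$$E\big[\theta(A-1)^+-\theta^{-1}(1-A)^+\big]=\theta^{-1}\big[cE(A-1)^+-(1-EA)\big]\le0. \tag{5.1}$$

Take

$$\phi(t)=\frac t{1+\theta}\quad(t\le1),\qquad\phi(t)=1-\frac\theta{(1+\theta)t}\quad(t\ge1).$$

The right derivative of $\Phi$ satisfies

$$\theta^{-1}e^{-|z|}\le\Phi'(x+z)/\Phi'(x)\le\theta e^{|z|}.$$

Integrating, we find that both $\Phi(x+\ln A)-\Phi(x)$ and $\Phi(x)-\Phi(x-\ln A)$ are at most

$$\Phi'(x)\big[\theta(A-1)^+-\theta^{-1}(1-A)^+\big].$$

By (5.1), $\phi(R_n)$ is a bounded submartingale if player 1 always holds $\mathbf b^*$, and a bounded supermartingale if player 2 does. Both games therefore have value $\phi(u)$ for every $u$.

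But the slope of $\phi$ jumps upward at 1, whereas $V(\ln u)$ and $v_\phi(u)$ are concave. So (3) and (4) fail. ∎

## 6. Example: Winning by a Factor of Two

Assume an active market. First let the aim be simply to lead, so that $\mu$ is the point mass at 0. By (2.3), $\rho(x)=\frac12e^{-|x|}$. The open game has value $u/2$ for $u\le1$ and $1-1/(2u)$ for $u\ge1$. Outside a narrow band around a tie, the leader holds $\mathbf b^*$ and only the trailer gambles. This is the same value that the gambles in §6 of Bell and Cover (1988) achieve.

Does it ever matter whether the players can watch each other? Suppose a win requires twice the opponent's capital, and anything closer is a draw. Then $\phi$ equals $0$, $\frac12$ and $1$ on $(0,\frac12]$, $(\frac12,2)$ and $[2,\infty)$. By symmetry and (2.3),

$$\rho(x)=\tfrac13e^{-||x|-\ln2|}.$$

So $V(\ln u)=\frac12+\frac16(u-1)$ for $1\le u\le2$. In the interior of this range it is the leader who gambles. At $u=\frac32$ the open game is worth $7/12$.

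For the closed game, let $W$ have density $\frac43$ on $[\frac12,1]$ and $\frac13$ on $[1,2]$, so that $EW=1$. The function $E\phi(w/W)$ is piecewise linear in $w$, with values $0,\frac13,\frac12,\frac56,1$ at $w=\frac14,\frac12,1,2,4$. It lies below $\frac16+\frac w3$. Since $\phi(t)+\phi(1/t)=1$, the gamble $W$ guarantees $\frac56-\frac1{3u}$. Hence

$$v_\phi(3/2)\ge11/18>7/12 .$$

The richer player does strictly better when neither player can watch the other.

## 7. Conclusions

In an active market, a long competition needs no outside casino. For every bounded nondecreasing payoff, an investor can come arbitrarily close to the value by holding the log optimal portfolio and occasionally tilting it slightly at random. He gives up none of the optimal growth rate in doing so.

When the investors watch each other, a single density decides when to tilt. It is the best fit to the payoff, in expected logarithm, within a convex family of payoffs that give neither player a reason to gamble. Player 1 gambles where the fitted payoff lies above the true one, and player 2 gambles where it lies below.

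The open game with a single known deadline is not covered by these results. There the last few periods carry real weight, and we do not know its limiting value in general.
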